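\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CN}{\mathcal{C}^{NC}}
\newcommand{\CR}{\mathcal{C}^{R}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{The Unicast Coding Advantage in Finite-Buffer Erasure Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single flow over packet erasure links, routing with hop-by-hop feedback is known to be as good as network coding if buffers are unlimited or if the network is a line. This paper shows that it can be arbitrarily worse when neither condition holds, and determines by how much. The setting is a slotted acyclic network with independent memoryless erasures, in which feedback is perfect but forward control information is erased along with the packets. Over networks with at most $h$ hops, relay degrees at most $D$ and buffers of $m$ packets, the largest ratio of the throughput of linear coding without feedback to that of routing with feedback is $\Theta(\min\{h,\lceil D/m\rceil\})$. The separation holds even if routing may replicate packets, use end-to-end erasure codes, and exchange headers and feedback messages of unlimited length. It is also shown that, in every such network, random linear coding achieves at least $1/24$ of the min-cut bound that accounts for both links and buffers.
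\end{abstract}

\section{Introduction}
A relay that forwards a packet over a lossy link normally keeps it until the next node acknowledges it. With ample memory, the relay can hold a different packet for each outgoing link. With fewer buffer slots than links, it must either leave links idle or offer the same packet to several neighbors at once. In the second case two neighbors may both receive the packet. Feedback tells the relay that this has happened, but it does not tell the neighbors, and the duplicate goes on to consume resources downstream. A relay that codes faces no such choice. This paper asks how much throughput the difference is worth.

With unlimited buffers it is worth nothing. The unicast capacity of an erasure network is its min-cut \cite{Dana,Lun}, and retransmission along a maximum flow \cite{FF} attains it. Feedback removes the need for coding even when transmissions are broadcast \cite{SH}. For finite buffers, Lun \emph{et al.}\ \cite{LunFM} analyzed coding at one relay. Vellambi, Torabkhani and Fekri \cite{VTF} then proved that on a line of any length, coding over a large field without feedback has exactly the throughput of routing with feedback. They noted that their queueing description does not extend to general topologies, where packets can be replicated.

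Later work gave approximations for acyclic networks with feedback \cite{TVF}, an exact Markov model for coding \cite{TVBF}, and scaling laws for batched codes on lines \cite{Yang}. Closest to this paper, Haeupler, Kim and M\'edard \cite{HM,HKM} showed that random linear coding with finite memory attains the min-cut of the time-expanded network and is therefore optimal. This leaves open how large that optimum is and how far routing falls below it. Unbounded gaps between coding and routing are known for multicast \cite{Jaggi}, and routing is known to suffer when an adversary controls the topology \cite{HK,BO}. We know of no earlier unbounded throughput gap for one flow over independent memoryless erasure links with feedback.

The contributions are as follows. Let $\Phi$ be the min-cut of a slotted acyclic network when each relay is given a capacity equal to its buffer size. First, coding without feedback always achieves $\Phi/24$. Second, routing achieves $\Omega(\Phi/h)$ in an $h$-hop network, and it achieves $\Omega(\Phi)$ if each buffer is as large as the degree of its relay. The third and main result is a matching converse. For every buffer size, there are networks in which no routing scheme exceeds $O(\Phi/h)$, however much control information it sends in headers and feedback. In these networks routing needs buffers proportional to the degree to keep up with coding. Together the three results determine the worst-case coding advantage up to absolute constants. The separating networks are very large and very lossy. High loss is shown to be necessary, and the constants are not optimized.

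Section~\ref{sec:model} defines the model. Section~\ref{sec:cap} states the bounds for coding and routing, and Section~\ref{sec:adv} combines them. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Network Model and Problem Statement}\label{sec:model}
A network is a finite directed acyclic graph with a source $s$ and a destination $z$, in which every node lies on a path from $s$ to $z$. The other nodes are \emph{relays}. Relay $v$ has $m_v\geq1$ buffer slots, initially empty, and $\deg(v)$ incident links. The \emph{depth} $h$ is the largest number of links on a path. Link $e$ \emph{succeeds} at epoch $t$ if $X_e(t)=1$. The $X_e(t)$ are independent Bernoulli variables with means $p_e\in(0,1]$. The source has an unlimited supply of packets, regarded as linearly independent vectors over a finite field $\mathbb{F}_q$. The destination has unlimited storage.

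As in \cite{VTF}, nodes transmit first. An epoch consists of three steps.
\begin{itemize}
\item[1.] Each node places on each outgoing link a header and at most one packet. A relay forms that packet from its current buffer.
\item[2.] Each link that succeeds delivers its header and packet. The other links deliver nothing.
\item[3.] In reverse topological order, each node forms its new buffer from its old buffer and its arrivals, and sends a feedback message on each incoming link. Feedback is reliable and instantaneous.
\end{itemize}
Headers, feedback messages and the memory used for control are unlimited. They, and all decisions of the nodes, are independent of the data carried in the packets. Nodes know the network and may share randomness. There is no other means of communication.

In a \emph{linear} scheme, nodes form packets as linear combinations. In a \emph{routing} scheme they only copy and discard packets, with no restriction on replication. The throughput of a scheme is the lower limit of $\Ex[r_n]/n$, where $r_n$ is the dimension of the span of the packets received by $z$ in $n$ epochs. For routing, $r_n$ is the number of distinct packets received. It does not matter which packets these are, so routing has the benefit of an ideal end-to-end erasure code.

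Let $\CR$ be the supremum of the throughputs of routing schemes. Let $\CN$ be the supremum, over all fields, for linear schemes that use \emph{no feedback}. The problem is to find how large $\CN/\CR$ can be.

We write $f=(f_e)$ for a flow from $s$ to $z$, $|f|$ for its value, and $f_v$ for the flow through relay $v$. The min-cut bound is
\begin{equation}
\Phi=\max\{|f| : f_e\leq p_e\ \forall e,\quad f_v\leq m_v\ \forall v\}.\label{eq:Phi}
\end{equation}
Finally, $x^+=\max\{x,0\}$, and $\Poi(\lambda)$ is the Poisson law of mean $\lambda$.

\section{Capacity of Acyclic Networks}\label{sec:cap}
We begin with a continuous-time process whose throughput is known exactly. It yields lower bounds for both coding and routing. We then construct networks in which the bounds for routing cannot be improved.

\subsection{A Continuous-Time Reference Process}
Fix any flow $f$, and treat each of $s$ and $z$ as one slot, with $m_s=m_z=1$. For each link $e=(u,v)$, each slot $a$ of $u$ and each slot $b$ of $v$, run a Poisson clock of rate $f_e/(m_um_v)$. When it rings, a packet moves from $a$ to $b$ if $a$ is occupied and $b$ is empty. At every ring, fresh fair coins decide whether $s$ and $z$ count as occupied. Call this the \emph{exclusion process} of $f$. The next lemma is a form of the classical invariance of product measures under doubly stochastic rates \cite{Liggett}.

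\begin{lem}\label{lem:excl}
The law under which the relay slots are occupied independently with probability $1/2$ is stationary. Under it, packets reach $z$ at rate $|f|/4$.
\end{lem}
\begin{IEEEproof} See Appendix~\ref{app:excl}. \end{IEEEproof}

This process cannot be run directly in slotted time. It may move any number of packets through a relay in one epoch, and it never has to deal with simultaneous receptions.

\subsection{Capacity of Coding without Feedback}
Consider random linear coding \cite{Ho} with finite memory \cite{LunFM,HM}. The source sends a fresh packet on every link. Each relay sends independent random combinations of its buffer. It then refills each slot with a random combination of its old buffer and its arrivals. Coefficient vectors travel in the headers.

\begin{thm}\label{thm:code}
In every network, no linear scheme, with or without feedback, has throughput above $\Phi$. Moreover,
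\[ \Phi/24\leq\CN\leq\Phi . \]
\end{thm}
\begin{IEEEproof} See Appendix~\ref{app:code}. \end{IEEEproof}

The constant does not depend on the depth, the degrees or the buffer sizes. The proof couples the erasures to the clocks of the exclusion process and averages the process given the erasures. The coupling is chosen so that the average never overloads a relay.

\subsection{Lower Bounds on the Capacity of Routing}
A routing scheme may avoid duplicates by leaving links idle, or it may use every link and tolerate duplicates. Each choice gives a guarantee. Let
\[ \Delta=\max\Big\{1,\ \max_v \frac{\deg(v)}{m_v}\Big\},\qquad p_{\min}=\min_e p_e . \]

\begin{thm}\label{thm:route}
The following hold in every network.
\begin{itemize}
\item[a.] Routing with one-bit acknowledgements of storage and no replication achieves $\Phi/\min\{36\Delta,\,72/p_{\min}\}$.
\item[b.] Routing with replication and no feedback achieves $\Phi/(20h)$.
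\end{itemize}
\end{thm}
\begin{IEEEproof} See Appendix~\ref{app:route}. \end{IEEEproof}

\subsection{An Upper Bound on the Capacity of Routing}\label{sec:constr}
One might hope to do better by replicating freely and then using feedback and headers to cancel the duplicates. The following networks rule this out. Fix $m\geq1$ and a power of two $L\geq4$, and put
\[ d=6mL,\qquad p=\frac md=\frac1{6L}. \]
By a theorem of Erd\H{o}s and Sachs \cite{ES}, for $k\geq4$ and $g\geq3$ there is a simple $k$-regular graph with girth at least $g$ and at most $k^g$ vertices. Take one with $k=2d$ and $g=6L^2$, and let $w\leq d^{12L^2}$ be its number of vertices. Orient it along Euler tours, so that all in-degrees and out-degrees equal $d$. The network $G(m,L)$ has three parts.
\begin{itemize}
\item[1.] The \emph{core} has layers $0,\ldots,L$, each a copy of the vertex set. For each arc $(x,y)$ and each $i<L$, a link joins $x$ in layer $i$ to $y$ in layer $i+1$. These links have success probability $p$.
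\item[2.] Each node of layer $0$ is the root of its own complete $d$-ary tree of depth $L$, directed towards the root. Each node of layer $L$ is the root of such a tree directed away from the root. Tree links also have success probability $p$.
\item[3.] The source is joined to each leaf of the first kind, and each leaf of the second kind is joined to the destination, by a separate path of $26L$ links. These \emph{access paths} have links of success probability $m/d^L$.
\end{itemize}
The depth is $55L$, and relay degrees are at most $12mL$. With buffers of size $m$ we have $\Phi=mw$. Indeed, each core node can carry $m$ units split evenly over its links, and one layer of the core is a cut.

\begin{thm}\label{thm:conv}
Give every relay of $G(m,L)$ a buffer of $M\geq m$ packets. Then
\[ \CR\leq \frac{81\,Mw}{L}. \]
In particular, $\CR\leq81\Phi/L$ when $M=m$.
\end{thm}
\begin{IEEEproof} See Appendix~\ref{app:conv}. \end{IEEEproof}

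The idea is as follows. Suppose that useful packets leave each slot at a rate $a$ much larger than $p$. They must be offered on many links at once, so duplicates arise at a rate of order $a^2$. A packet may leave by any link, and it advances one hop in about $1/a$ epochs. A message cancelling it has to follow its particular route, which takes about $1/p$ epochs per hop. The large girth and the slow access paths exclude shortcuts. Thus the duplicates are rarely caught, and they compete with other packets for the remaining links. The fraction of distinct packets then decays like $1/L$, as does the survival probability of a critical branching process \cite{AN}.

The need for a handshake to avoid both loss and duplication on one link is classical \cite{Belsnes}, and graphs of large girth are a standard tool for lower bounds in distributed computing \cite{Linial}. The work here lies in deriving a throughput bound that holds for every adaptive scheme.

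\section{The Coding Advantage}\label{sec:adv}
For integers $h,D\geq2$ and $m\geq1$, let $\Gamma(h,D,m)$ be the supremum of $\CN/\CR$ over networks with depth at most $h$, relay degrees at most $D$ and all buffers of size $m$.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:model}, there is an absolute constant $c>0$ such that
\[ c\min\{h,\lceil D/m\rceil\}\leq\Gamma(h,D,m)\leq36\min\{h,\lceil D/m\rceil\}. \]
Further, for $0<\rho\leq1$, the supremum of $\CN/\CR$ over all networks with $p_{\min}\geq\rho$ lies between $c/\rho$ and $72/\rho$.
\end{thm}
\begin{IEEEproof}
The upper bounds follow from Theorems~\ref{thm:code} and~\ref{thm:route}. Theorem~\ref{thm:code} also gives $\CN/\CR\geq1/24$ in every network. For the first lower bound we may therefore assume that $\mu=\min\{h,D/m\}\geq220$. Let $L$ be the largest power of two not exceeding $\mu/55$. Then $G(m,L)$ is admissible, and Theorems~\ref{thm:code} and~\ref{thm:conv} give $\CN/\CR\geq L/1944$.

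For the second lower bound we may likewise assume $\rho\leq1/24$. Let $L$ be the largest power of two not exceeding $1/(6\rho)$. Replace each access path of $G(m,L)$ by a path of $L^2+1$ links of success probability $p\geq\rho$. Then $\Phi$ is unchanged, and Appendix~\ref{app:conv} proves Theorem~\ref{thm:conv} for this variant too.
\end{IEEEproof}

\subsection{Buffer Requirements of Coding and Routing}
The results can also be read in terms of memory. In $G(1,L)$, coding with one slot per relay achieves at least $w/24$. By Theorem~\ref{thm:conv}, routing with a common buffer size needs at least $L/1944$ slots per relay to match this. That is a fixed fraction of the maximum degree. Conversely, by Theorem~\ref{thm:route}a, buffers equal to the degrees always bring routing within a constant factor of the min-cut. So, up to constants and in the worst case, routing needs a slot for every \emph{link} of a relay. By Theorem~\ref{thm:code}, coding needs only a slot for every unit of \emph{flow} through it.

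The separation depends on a relay making several transmissions before any acknowledgement returns. If links instead succeed at the points of Poisson processes and feedback is instantaneous, Lemma~\ref{lem:excl} shows that routing achieves a quarter of the min-cut in every topology. Beyond line networks, a continuous-time queueing model can therefore miss an unbounded loss.

\section{Conclusions}\label{sec:conc}
The equivalence of hop-by-hop feedback and network coding for a single flow does not extend from finite-buffer lines to general finite-buffer networks. In slotted acyclic networks with independent erasures, coding is always within a constant factor of the min-cut bound $\Phi$. Routing can lose a factor of order $\min\{h,\lceil D/m\rceil\}$, and no more. The dependence on the number of nodes $\nu$ is not settled here. The construction gives only an advantage of $\Omega(\sqrt{\log\nu/\log\log\nu})$, and the true order remains open.

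\appendices
\section{Proof of Lemma~\ref{lem:excl}}\label{app:excl}
Let $\eta_a\in\{0,1\}$ be the occupancy of relay slot $a$, put $\eta_s=\eta_z=1/2$, and let $\lambda_{ab}$ be the clock rates. The total transition rate into the state $\eta$, minus the total rate out of it, is
\[ \sum_{a,b}\lambda_{ab}\big[(1-\eta_a)\eta_b-\eta_a(1-\eta_b)\big]=\sum_{a,b}\lambda_{ab}(\eta_b-\eta_a). \]
At a slot of relay $v$, the incoming and the outgoing rates both sum to $f_v/m_v$, so its terms cancel. The terminals contribute $|f|/2-|f|/2=0$. Hence the uniform law is stationary. Under it, each ring moves a packet with probability $1/4$.

\section{Proof of Theorem~\ref{thm:code}}\label{app:code}
By the max-flow min-cut theorem, some set $E'$ of links and set $V'$ of relays together meet every path from $s$ to $z$ and satisfy $\sum_{E'}p_e+\sum_{V'}m_v=\Phi$. Everything that $z$ receives lies in the span of the packets delivered over $E'$ and the packets held in $V'$ at the ends of epochs. Hence $\Ex[r_n]\leq n\Phi$.

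For the lower bound, let $f$ attain (\ref{eq:Phi}). We need the following coupling.

\begin{lem}\label{lem:couple}
Fix a relay $v$ and an epoch, and let $X=(X_e)$ be the success variables of the links into $v$. They can be coupled with mutually independent variables $\omega_e\sim\Poi(f_e/2)$ so that
\[ \Ex[\omega_e\mid X]\leq X_e,\qquad \sum_e\Ex[\omega_e\mid X]\leq2m_v . \]
\end{lem}
\begin{IEEEproof}
Write $m=m_v$. Since $1-\exp(-f_e)\leq p_e$, we can draw $Z_e\sim\Poi(f_e)$, independently for each link, so that $Z_e=0$ when $X_e=0$. Then $\Ex[Z_e\mid X]=X_ef_e/p_e\leq X_e$. Take $Z_e$ points labeled $e$, add $\Poi(m-f_v)$ dummy points, and order all points at random. Their number $N$ is $\Poi(m)$. Given $N$, the labels are independent and equal $e$ with probability $f_e/m$.

If $N\leq m$, put $N_1=N$. Otherwise put $N_1=N$ with probability $m/N$, and $N_1=m$ with the remaining probability. Then $N_1\leq N$ and $\Ex[N_1\mid N]\leq2m$.

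The variable $N_1$ stochastically dominates $\Poi(m/2)$. For $j\leq m$ we have $\Pr[N_1\geq j]=\Pr[N\geq j]$. For $i>m$, the ratio of $\Pr[N_1=i]$ to the $\Poi(m/2)$ mass at $i$ is
\[ (m/i)\,2^i\exp(-m/2)\geq2^m\exp(-m/2)\geq1 . \]
So, using only $N_1$ and fresh randomness, we can draw $N_2\leq N_1$ with law $\Poi(m/2)$. Let $\omega_e$ count the label $e$ among the first $N_2$ points. By Poisson splitting, these counts have the required joint law. The two inequalities follow from $\omega_e\leq Z_e$ and $\sum_e\omega_e\leq N_1$.
\end{IEEEproof}

Apply the lemma independently at every relay and epoch. For a link into $z$, obtain $\omega_e$ by keeping each of $Z_e$ points with probability $1/2$. Give each of the $\omega_e(t)$ points a uniform time in $(t-1,t)$ and a uniform pair of slots. The points then form the clocks of the exclusion process of $f/2$, which we start in its stationary law.

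Now let $X$ denote all the success variables. Define
\begin{align*}
y_e(t)&=\tfrac13\,\Ex[\text{moves over $e$ during }(t-1,t)\mid X],\\
b_v(t)&=\tfrac13\big(2m_v+\Ex[\text{packets in $v$ at time }t\mid X]\big).
\end{align*}
Then $y_e(t)\leq X_e(t)$ and $b_v(t)\leq m_v$. The change $b_v(t)-b_v(t-1)$ is the inflow of $y(t)$ at $v$ minus its outflow. The number of packets leaving $v$ during an epoch is at most its initial content plus the number of rings on its incoming links. By Lemma~\ref{lem:couple}, the outflow of $y(t)$ at $v$ is therefore at most $b_v(t-1)$.

Thus $(y,b)$ is a feasible flow in the following time-expanded graph over $n$ epochs. Relay $v$ has arcs $v^-_t\to v^+_t$ of capacity $m_v$ and arcs $v^+_{t-1}\to v^-_t$ of infinite capacity. Link $e=(u,v)$ has arcs $u^+_{t-1}\to v^-_t$ of capacity $X_e(t)$. All copies of $s$ are identified, as are those of $z$. At most $\sum_vm_v$ units of this flow originate in the initial contents. So the maximum flow $K$ from $s$ to $z$ satisfies, by Lemma~\ref{lem:excl},
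\[ \Ex[K]\geq n\Phi/24-\textstyle\sum_vm_v . \]

The last step follows \cite{Ho,HM}. Fix $X$. An integral maximum flow specifies coding coefficients in $\{0,1\}$ that bring $K$ distinct packets to $z$. Some $K\times K$ minor of the transfer matrix is therefore a nonzero polynomial in the coefficients. Its degree is bounded in terms of $n$ and the network. By the Schwartz--Zippel lemma, random coefficients give rank at least $K$ with probability tending to one as $q\to\infty$. Restart the scheme every $n$ epochs, and let $q$ and then $n$ grow. This gives $\CN\geq\Phi/24$.

\section{Proof of Theorem~\ref{thm:route}}\label{app:route}
Let $f$ attain (\ref{eq:Phi}), and ignore links and relays that carry no flow. A \emph{dummy} is a placeholder, signaled in the header, that is handled like a packet.

(a) From the shared randomness, generate \emph{attempts} on each link $e=(u,v)$ and each pair of slots as a Poisson process of rate $f_e/(p_em_um_v)$. The \emph{resources} of an attempt are its link and its relay slots. A link is used at rate $f_e/p_e\leq1$. A slot of $v$ is used at rate $\sum_{e\ni v}f_e/(p_em_v)$. Both rates are at most $\Lambda=\min\{\Delta,2/p_{\min}\}$.

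Taking the attempts in order, schedule each in the first epoch after all earlier attempts that share a resource with it. Attempts in one epoch then have disjoint resources, and the schedule does not depend on the erasures. In an attempt, the packet in the sending slot, if any, is transmitted. It is stored and acknowledged if it arrives and the receiving slot is empty, and the sender then deletes it. The terminals use the coins of the exclusion process. Initially each relay slot holds a dummy with probability $1/2$.

Attempts succeed independently, and the schedule preserves their order at each slot. The successful attempts therefore reproduce the stationary exclusion process of $f$.

Suppose an attempt generated in $[0,\theta]$ is scheduled at epoch $k$ or later. Then there are $k$ attempts at increasing times in $[0,\theta]$, each sharing a resource with the next. If $\lambda$ is the total rate of attempts, the expected number of such sequences is at most $\lambda(3\Lambda)^{k-1}\theta^k/k!$. For $k=\lceil9\Lambda\theta\rceil$ this is exponentially small in $\theta$. The number of deliveries in $[0,\theta]$ has second moment $O(\theta^2)$, so this event contributes $o(1)$ to its mean. Hence $k$ epochs deliver at least $\Phi\theta/4-O(1)$ distinct packets in expectation. The throughput is at least $\Phi/(36\Lambda)$.

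(b) We use a network version of the rule of forwarding the last packet received, which is familiar on lines (see, e.g., \cite{CW}). All slots start with dummies. In each epoch the following choices are made independently for each link $e=(u,v)$.
\begin{itemize}
\item[1.] Node $u$ sends the content of a uniform slot, or a fresh packet if $u=s$.
\item[2.] On arrival, the packet becomes a \emph{candidate} with probability $f_e/(2p_e)$ and is aimed at a uniform slot of $v$.
\item[3.] If no other candidate is aimed at that slot, the packet overwrites it with probability $1/(2\alpha_e)$.
\end{itemize}
Here $\alpha_e$ is the probability of having no competitor, and $\alpha_e\geq1-f_v/(2m_v)\geq1/2$. The destination counts each candidate with probability $1/2$. Thus link $e$ creates a copy with probability exactly $f_e/4$, and fresh packets enter at rate $\Phi/4$.

Follow one packet from the creation of its first copy. Let $A_t$ be the set of slots holding it, and let $W_t$ be $|A_t|$ plus the number of times $z$ has counted it. Let $\beta_t$ be the sum of $f_v/(2m_v)$ over the slots in $A_t$, where $v$ is the relay of the slot. Given the past, $\beta_t$ is the expected number of candidates sent from $A_t$ in the next epoch. It is also the expected number aimed at $A_t$.

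In each epoch, a copy at $v$ produces $f_v/(4m_v)$ new copies on average and is overwritten with that same probability. So $W_t$ is a martingale starting at $1$, and a copy at a relay has one child on average during its life. There are at most $h-1$ generations after the first. Hence $\sum_t\Ex[\beta_t]/2\leq h-1$.

The Efron--Stein inequality \cite{BLM} bounds the variance of a function $W$ of independent inputs by $\sum_e\Ex(W-W^{(e)})^2$, where $W^{(e)}$ is any function not depending on input $e$. Apply it to $W_{t+1}$ given the past, with $W^{(e)}$ obtained by suppressing the candidate on $e$. Suppression changes $W_{t+1}$ by at most one. It has an effect only if that candidate comes from $A_t$, is aimed at $A_t$, or competes with a candidate from $A_t$. The conditional variance is therefore at most $\beta_t+\beta_t+\beta_t/2$, and
\[ \sup_t\Ex[W_t^2]\leq1+5(h-1)\leq5h . \]
Almost surely there are finitely many copies, each with a finite life. So $W_t$ converges in $L^2$ to the total count $W$ at $z$, and $\Pr[W>0]\geq(\Ex W)^2/\Ex[W^2]\geq1/(5h)$. The law of a packet's history does not depend on its epoch of entry. The throughput is thus at least $\Phi/(20h)$.

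\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Fix a routing scheme and a horizon of $n$ epochs. Condition on all randomness used by the nodes, so that the scheme is deterministic. Put $T=L^2$. A directed path is \emph{crossed during} $(t,t']$ if its links succeed, in order, at strictly increasing epochs in that interval.

\subsection{What a Node Can Know}
Let $(v,t)$ stand for node $v$ at the end of epoch $t$. Draw the arcs $(v,t-1)\to(v,t)$. For each link $e=(u,v)$, draw the feedback arc $(v,t)\to(u,t)$, and draw the forward arc $(u,t-1)\to(v,t)$ if $X_e(t)=1$. A \emph{chain} is a directed path of such arcs, possibly of length zero.

The \emph{view} of $(v,t)$ consists of the variables $X_e(t')$, with their values, for which $e$ enters a node $v'$ and some chain leads from $(v',t')$ to $(v,t)$. It has two properties.
\begin{itemize}
\item[V1.] The view determines the history of $v$ through epoch $t$. This includes the routes by which its stored packets came and what it will send at epoch $t+1$. This follows by induction over epochs and, within an epoch, in reverse topological order.
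\item[V2.] A backward search from $(v,t)$ finds the view and reads no other variable. Hence any realization that agrees with a given one on the view has the same view. Given the view, the other variables remain independent with their original laws.
\end{itemize}

Call epoch $t$ \emph{quiet} if no access path is crossed during $(t,t+T]$. This depends only on links outside the core. Since $Tm/d^L\leq d^{2-L}\leq d^{-L/2}$,
\begin{equation}
\Pr[t\text{ is not quiet}]\leq2wd^L\,d^{-13L^2}\leq1/L.\label{eq:quiet}
\end{equation}
In the variant with access paths of $T+1$ links, every epoch is quiet. The rest of the proof is the same for both networks.

Let $G^\circ$ be the undirected graph obtained by deleting $s$ and $z$. Its cycles lie in the core, and they project to closed non-backtracking walks in the graph of Section~\ref{sec:constr}. Its girth is therefore at least $6L^2$. With $R=2T+2L$ we have $6L^2>2R+1$, so every ball of radius $R$ in $G^\circ$ induces a tree.

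\begin{lem}\label{lem:geo}
Let $t$ be quiet and $t\leq t'\leq t''\leq t+T$. Suppose a chain leads from $(u,t')$ to $(v,t'')$, where $u$ and $v$ are in the core. Then the chain traces a walk of length at most $2T+L$ in $G^\circ$. If the network has a directed path from $u$ to $v$, that path is crossed during $(t',t'']$.
\end{lem}
\begin{IEEEproof}
To reach $z$, or to return to the core from $s$, the chain would have to cross an access path. So it stays in $G^\circ$. It has at most $T$ forward arcs. Every link advances one level of the network, so the chain has at most $T+L$ feedback arcs. The walk and the directed path both lie in the ball of radius $R$ around $v$, which is a tree. The walk must therefore traverse the links of the path in order and in the forward direction.
\end{IEEEproof}

\subsection{Transfers and Their Descendants}
A \emph{transfer} is the delivery of a packet to a core node. We identify it with the copy that it creates there. A transfer into layer $i\geq1$ has a \emph{parent}, which is the stored copy that was transmitted.

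A \emph{lineage} is a sequence of transfers into layers $j,j+1,\ldots,L$, each the parent of the next and all within the horizon. Write $t_i$, $e_i$ and $x_i$ for the epoch, link and receiving node of its transfer into layer $i$. A transfer is \emph{fertile} if it begins a lineage. Let $F_i$ count the fertile transfers into layer $i$. Then
\begin{equation}
r_n\leq F_0\leq F_1\leq\cdots\leq F_L,\qquad\Ex[F_L]\leq mwn.\label{eq:F}
\end{equation}
On a given lineage, the transfer into layer $i\geq1$ is
\begin{itemize}
\item \emph{fast} if $t_{i+k}-t_i\leq kL$ for all $1\leq k\leq L-i$;
\item \emph{overtaken} if, for some $1\leq k\leq L-i$, the path $e_i,\ldots,e_{i+k-1}$ is crossed during $(t_i,t_{i+k}-1]$.
\end{itemize}
In the second case, a later message from the sender could reach a descendant before that descendant is passed on. A transfer is \emph{clean} if its epoch is quiet and it is fast and not overtaken on some lineage. Clean transfers are fertile. The next lemma shows that no scheme can coordinate them.

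\begin{lem}\label{lem:indep}
Fix an epoch $t$ and a core node $u$ in a layer below $L$. Let $\mathcal F_t$ be generated by all variables of epochs before $t$ and all variables of links outside the core. For each link $e$ out of $u$, let $A_e$ be the event that $e$ carries a clean transfer at epoch $t$. Given $\mathcal F_t$, these events are independent, and each has probability at most $p$.
\end{lem}
\begin{IEEEproof}
The bound holds because $A_e$ requires $X_e(t)=1$. Delete $u$ from the ball of radius $R$ around it, and let $B_e$ be the component containing the other end of $e$. These components are disjoint. It suffices to show that $A_e$ is determined by $\mathcal F_t$ and the variables of the links whose receiving node is in $B_e$. Call all these variables \emph{permitted}.

Suppose $A_e$ occurs, with a witnessing lineage that has $e_i=e$ and $t_i=t$. Let $i\leq j<L$. Since the transfer is fast, $t_{j+1}\leq t+T$. Suppose the view of $(x_j,t_{j+1}-1)$ contains a variable that is not permitted. Then a chain leads to $(x_j,t_{j+1}-1)$ from some $(v,t')$, where $t'\geq t$ and $v$ is a core node outside $B_e$. By Lemma~\ref{lem:geo}, this chain stays within distance $R$ of $u$. It must therefore pass through $u$. Applying the lemma to the rest of the chain shows that $e_i,\ldots,e_j$ is crossed during $(t,t_{j+1}-1]$. The transfer is then overtaken, a contradiction.

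So all these views contain only permitted variables. Take any other realization with the same permitted variables. By V1 and V2, the nodes $u,x_i,\ldots,x_{L-1}$ make the same transmissions along the lineage. The variables of $e_i,\ldots,e_L$ are also unchanged, and $t$ is still quiet. The same lineage therefore witnesses $A_e$.
\end{IEEEproof}

We next bound the number of overtaken transfers. A \emph{catch} at a core node $x$ and epoch $\sigma$ is a pair $(\gamma,k)$ with the following properties.
\begin{itemize}
\item[C1.] $\gamma$ is a copy held by $x$ at the end of epoch $\sigma-1$.
\item[C2.] The last $k$ transfers in its ancestry, including $\gamma$, used core links $g_1,\ldots,g_k$. The first of them occurred at a quiet epoch $t>\sigma-kL$.
\item[C3.] The path $g_1,\ldots,g_k$ is crossed during $(t,\sigma]$, but not during $(t,\sigma-1]$.
\end{itemize}

\begin{lem}\label{lem:catch}
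For each $x$ and $\sigma$, the expected number of catches is at most $2pM$.
\end{lem}
\begin{IEEEproof}
Condition on the view of $(x,\sigma-1)$ and on the variables outside the core. This fixes the pairs satisfying C1 and C2, and there are at most $M$ for each $k$.

If C3 holds, there are epochs $t<\sigma_1<\cdots<\sigma_k=\sigma$ with $X_{g_j}(\sigma_j)=1$ for all $j$. None of these variables is in the view. This is clear for $j=k$. If it failed for some $j<k$, Lemma~\ref{lem:geo} would show that $g_{j+1},\ldots,g_k$ is crossed during $(\sigma_j,\sigma-1]$, contrary to C3.

By V2, any $k$ specified core variables outside the view all equal one with probability $p^k$. There are at most $(kL)^{k-1}/(k-1)!\leq(3L)^{k-1}$ choices of epochs. The expected number of catches is thus at most $M\sum_{k\geq1}p\,(3Lp)^{k-1}=2pM$.
\end{IEEEproof}

\subsection{Counting the Duplicates}
Put $y(H)=\Ex[F_{L-H}]/(Mwn)$. Fix $H\in\{2,4,\ldots,L\}$, and let $N=MwnH/2$. Call the layers $L-H+1,\ldots,L-H/2$ the \emph{band}. Let $aN$ be the expected number of clean transfers into the band. The links into the band have $mwnH/2\leq N$ successes in expectation, so $a\leq1$.

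\emph{A lower bound on $a$.} Choose one lineage for each fertile transfer into layer $L-H$. Parents are unique, so these lineages are disjoint. In expectation they contain $y(H)N$ transfers into the band. Each of these that is not clean falls into one of three classes.

(i) Its epoch is not quiet. By (\ref{eq:quiet}) and the independence of the core links from the other links, there are at most $N/L$ of these in expectation.

(ii) It is not fast on its chosen lineage. On one lineage, take the first such index $i$ and a $k$ with $t_{i+k}-t_i>kL$. Mark the indices $i,\ldots,i+k-1$, and continue from $i+k$. This marks every such index, and it marks at most $(t_L-t_{L-H})/L$ indices in all. The lineage occupies a slot in the layers $L-H,\ldots,L-1$ for $t_L-t_{L-H}$ epochs. These durations sum to at most $MwnH=2N$ over the chosen lineages. The class therefore has at most $2N/L$ members.

(iii) Its epoch is quiet, and it is fast and overtaken on its chosen lineage. Let $i$ be its layer. Take the least $k$ in the definition of overtaking, and the least $\sigma$ such that $e_i,\ldots,e_{i+k-1}$ is crossed during $(t_i,\sigma]$. By the minimality of $k$,
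\[ t_{i+k-1}<\sigma<t_{i+k}\leq t_i+kL . \]
So the copy $\gamma$ of the lineage at $x_{i+k-1}$ is held at the end of epoch $\sigma-1$, and $(\gamma,k)$ is a catch. The catch determines the original transfer. By Lemma~\ref{lem:catch}, the class has at most $2pM\cdot Hwn=4pN$ members in expectation.

Adding the three bounds gives
\begin{equation}
y(H)\leq a+3/L+4p.\label{eq:low}
\end{equation}

\emph{An upper bound on $a$.} For a copy $\gamma$ held at the start of epoch $t$, let $Y_{\gamma,t}$ count its clean children born at $t$. A copy with $K$ fertile children contributes $(K-1)^+\geq\sum_t(Y_{\gamma,t}-1)^+$ to the increase of $F_i$ from its layer to the next. Summing over the layers that feed the band gives
\begin{equation}
\sum_{\gamma,t}(Y_{\gamma,t}-1)^+\leq F_{L-H/2}.\label{eq:dup}
\end{equation}
Pad the sum with zeros so that it has $M$ terms for each node and epoch, and hence $N$ terms in all.

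The links on which $\gamma$ is sent at epoch $t$ are determined by $\mathcal F_t$. By Lemma~\ref{lem:indep}, $Y_{\gamma,t}$ is conditionally a sum of independent indicators with means $\alpha_e\leq p$. Let $\alpha=\sum_e\alpha_e$. Concavity of the logarithm gives $1-\alpha_e\geq(1-p)^{\alpha_e/p}$. Therefore
\[ \Ex[(Y_{\gamma,t}-1)^+\mid\mathcal F_t]=\alpha-1+\prod_e(1-\alpha_e)\geq\varphi(\alpha), \]
where $\varphi(\alpha)=\alpha-1+(1-p)^{\alpha/p}$ is convex. Jensen's inequality and (\ref{eq:dup}) yield $\varphi(a)\leq2y(H/2)/H$. If $2p\leq a\leq1$, Taylor's theorem gives
\[ \varphi(a)\geq\tfrac12\,a(a-p)(1-p)^{1/p}\geq a^2/16 . \]
In all cases, then,
\begin{equation}
a\leq2p+4\sqrt{2y(H/2)/H}.\label{eq:up}
\end{equation}

\emph{The recursion.} Since $6p=1/L$ and $H\leq L$, inequalities (\ref{eq:low}) and (\ref{eq:up}) give
\[ y(H)\leq4\sqrt{2y(H/2)/H}+4/H . \]
By (\ref{eq:F}), $y(1)\leq1$. If $y(H/2)\leq162/H$, then $y(H)\leq76/H$. By induction, $y(H)\leq81/H$ for every power of two $H\leq L$. Taking $H=L$ and using (\ref{eq:F}), we obtain $\Ex[r_n]\leq81Mwn/L$ for every $n$ and every routing scheme. This proves the theorem.

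\end{document}
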